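# Learning Deep Generator Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a deep generator from samples of its output when *every* layer is unknown. The target is the image of a $d$-dimensional standard Gaussian under a leaky-ReLU network of any constant depth, with non-decreasing widths of order $d$.

We give a polynomial-time algorithm that recovers all weights and biases up to the symmetries of the network. It learns the distribution in Wasserstein distance, and in total variation when the layers are square. It uses $O(d^2/\epsilon^2)+\mathrm{poly}(d)/\epsilon^{3/2}$ samples, so at high accuracy a deep generator costs no more than a single Gaussian.

The weights need not be random. We require that the layers are well conditioned, that the neurons are in general position, and that each neuron is both on and off with constant probability. General position holds after a small Gaussian perturbation of any well-conditioned network.

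## 1 Introduction

### 1.1 Background and Motivation

A Generative Adversarial Network [GPM+14] models data as the output of a deep network on a Gaussian seed. Suppose the data really come from such a network. Can a network that generates them be found efficiently?

Kontonis, Liu and Tzamos [KLT20] answered this for one unknown layer. Their target is the law of $\Phi(W_*z)$, where $\Phi$ is known and is invertible on a set of constant mass. They show that nested stochastic gradient descent-ascent learns it from $\tilde O(d^2/\epsilon^2)$ samples. The map $\Phi$ may be a deep network, but all of its weights must be given, because their discriminator starts by applying $\Phi^{-1}$.

For deep invertible generators with unknown weights, polynomially many samples suffice [BMR19, Lia21]. The estimators behind those bounds solve a non-convex min-max problem and come with no efficient algorithm. The difficulty is that neither the seed nor any hidden layer is observed, and the hidden units depend on each other in an unknown way. This paper shows that the inverse of the generator can nevertheless be learned, one layer at a time.

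### 1.2 Our Contribution

**Model.** Let $\phi(s)=\max(s,as)$ with known slope $a\in(0,1)$. A network with $L$ hidden layers and known widths $d=d_0\le d_1\le\dots\le d_{L+1}$ computes
$$x^{(0)}=z,\qquad y^{(\ell)}=W_\ell x^{(\ell-1)}+b_\ell,\qquad x^{(\ell)}=\phi(y^{(\ell)}),\qquad G(z)=y^{(L+1)}.$$
We observe samples from the law $p_G$ of $G(z)$, where $z\sim\mathcal N(0,I_d)$. All $W_\ell$ and $b_\ell$ are unknown.

Let $Y=(y^{(1)},\dots,y^{(L)})\in\mathbb R^N$ list the preactivations of the $N$ hidden neurons. A *pattern* is a diagonal matrix $D=\mathrm{diag}(D_1,\dots,D_L)$ with entries in $\{a,1\}$. Let $J(D)\in\mathbb R^{N\times d}$ have $\ell$-th block $W_\ell D_{\ell-1}W_{\ell-1}\cdots D_1W_1$. This is the Jacobian of $Y$ on the region where the neurons have slopes $D$.

**Definition 1 (Regular Network).** A network is $(\kappa,\theta,\alpha)$-regular, with $\theta\le1$, if the following hold.

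- **(R1) Conditioning.** The singular values of every $W_\ell$ lie in $[1/\kappa,\kappa]$, and $d_{L+1}\le\kappa d$.
- **(R2) General position.** $\|J(D)^Tv\|\ge\theta\|v\|$ for every pattern $D$ and every $v\in\mathbb R^N$ with at most $\theta d$ nonzero entries.
- **(R3) Balance.** $\alpha\le\Pr[Y_\nu>0]\le1-\alpha$ for every neuron $\nu$.

The law $p_G$ does not change if we replace $(W_\ell,b_\ell)$ by $(S_\ell W_\ell S_{\ell-1}^{-1},S_\ell b_\ell)$, where $S_0$ is orthogonal, $S_{L+1}=I$, and each other $S_\ell$ is a *scaled permutation*, that is, a permutation matrix times a positive diagonal matrix. We call such networks *equivalent*.

**Theorem 1.** *For all $L,a,\kappa,\theta,\alpha$ there is a constant $C$ with the following property. Let $d\ge C$ and $\epsilon\in(0,1/2)$, and let $G$ be $(\kappa,\theta,\alpha)$-regular. Algorithm 1 uses*
$$Cd^2/\epsilon^2+d^C/\epsilon^{3/2}$$
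*samples from $p_G$ and runs in time $d^C/\epsilon^2$. With probability $99\%$ it returns a network $\hat G$ of the same architecture such that:*

1. *some network $G'$ equivalent to $G$ satisfies $\|\hat W_\ell-W'_\ell\|_F+\|\hat b_\ell-b'_\ell\|\le\epsilon$ for all $\ell$;*
2. *the 2-Wasserstein distance between $p_{\hat G}$ and $p_G$ is at most $\epsilon$;*
3. *if $d_{L+1}=d$, then $d_{TV}(p_{\hat G},p_G)\le\epsilon$.*

The first term in the sample bound is the optimal cost of learning a Gaussian [ABH+18]. That is the task which remains when all layers but the first are known. So for $\epsilon\le d^{-2C}$ the unknown hidden layers cost only a constant factor.

Condition (R2) says that small sets of neurons have linearly independent gradients. A condition of this kind is needed to recover weights, since layers can cancel: $-\phi(-\phi(s))=as$. It holds for almost every network near any well-conditioned one.

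**Proposition 2 (Smoothed Networks).** *Fix $\rho>0$, widths at most $\kappa d$, and arbitrary matrices $\bar W_\ell$. Let $W_\ell=\bar W_\ell+\rho d^{-1/2}\Gamma_\ell$, where the $\Gamma_\ell$ have independent standard Gaussian entries. There is $\theta=\theta(L,a,\kappa,\rho)>0$ such that the probability that (R1) holds and (R2) fails is at most $e^{-d}$.*

If the singular values of the $\bar W_\ell$ lie in $[2/\kappa,\kappa/2]$ and $\rho$ is small, (R1) holds with probability $1-e^{-\Omega(d)}$. Only (R3) involves the biases. It follows from the other two conditions when the preactivations are centered, as in batch normalization (Remark 1).

Two limitations should be stated. The exponent $C$ is large and depends on all five constants, so the theorem does not cover growing depth, rarely active neurons or vanishing perturbations. Also, the algorithm is not descent-ascent on the objective of [GPM+14]. It trains one-neuron discriminators by stochastic gradient ascent from a spectral initialization.

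### 1.3 Related Work

Besides [KLT20], efficient algorithms for one unknown layer appear in [WDS19, LLDD20]. Structured two-layer models are treated in [WDS19, LD20]. Chen, Li, Li and Zhang [CLLZ22] learn smoothed generators with one polynomial hidden layer and a latent dimension much smaller than the output dimension. Deeper models have been learned when the weights are random and sparse [ABGM14], or when the layers are sparse codes tied to lower-resolution versions of the image [AL23].

Without structural assumptions, one hidden ReLU layer is already hard for statistical queries [CLL22]. The models closest to ours are those of [BMR19, Lia21], whose guarantees are statistical. We know of no earlier polynomial-time algorithm for a deterministic or smoothed class of these networks with two or more unknown hidden layers.

We use several existing ideas.

- Discontinuities of a density identify dependent latent factors [BALV24], and their location can be estimated faster than a regular parameter [IH81].
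- Telling flat hyperplanes from bent ones is the basis of network extraction from queries [RK20].
- Random contraction of tensors, analyzed by matrix concentration, is from [MSS16].
- Our cumulant bound is the iterated Poincaré argument of [KSS18, LL22].
- The vector $\mathrm{Cov}(X,g(X))-\Sigma\,\mathbf E\nabla g(X)$ is the basic tool of non-Gaussian component analysis [BKS+06]. Its expansion in cumulants is classical; see [KKP96].
- We use Malliavin's integration by parts [Nua06] and the split of the sphere into sparse and spread vectors [RV08].

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Hidden variables are viewed as functions of $z$. For such a function, $\|g\|_p$ is its $L^p$ norm. If $g$ is locally Lipschitz, we put $\|g\|_*=\|g\|_4+\big\|\|\nabla g\|\big\|_4$. A *test function* is a piecewise continuous $F:\mathbb R\to[-1,1]$ supported in $[-1,1]$.

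The letters $C,c$ and the notation $O(\cdot)$ denote positive constants that depend only on $L,a,\kappa,\theta,\alpha$ and may change from line to line. Further dependence is shown by a subscript. We always assume $d\ge C$. Running time counts real arithmetic operations, Gaussian draws and eigendecompositions.

We use the Gaussian Poincaré inequality $\mathrm{Var}\,g\le\mathbf E\|\nabla g\|^2$, the concentration bound $\|g-\mathbf Eg\|_p\le C\sqrt p\,\mathrm{Lip}(g)$, and Gaussian isoperimetry [Led01]. By (R1), every layer is a $C$-Lipschitz function of $z$. Together with (R3) this gives, for $\ell\le L$,
$$|\mathbf EY_\nu|\le C,\qquad \|x^{(\ell)}(z)\|\le C(\sqrt d+\|z\|).\tag{1}$$

For the last hidden layer we abbreviate $m=d_L$, $y=y^{(L)}$ and $x=x^{(L)}$, and we put $f_u=\langle u,x\rangle$. A *$\tau$-sampler* for $G$ draws a fresh hidden $z$ and returns a vector within $\tau(1+\|z\|)$ of $G(z)$.

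## 3 Technical Overview

### 3.1 Discriminator Design

After centering and projecting, a sample is an invertible affine image $X\in\mathbb R^m$ of $x$. Put $\bar X=(X,1)$. The activation compresses the negative half-line, so the density of $x_i$ jumps by the factor $1/a$ at zero. We look for the affine functions of $X$ whose density has such a jump. Define
$$\Psi(s)=\tfrac1{10}(1-s^2)_+^5,\qquad \psi(s)=\Psi'(s)=-s(1-s^2)_+^4,\qquad \mathcal L_h(w)=\frac1h\,\mathbf E\,\psi\Big(\frac{\langle w,\bar X\rangle}h\Big).$$
The discriminator is the single neuron $\psi(\langle w,\bar X\rangle/h)$. Since $\psi$ is odd, $\mathcal L_h$ measures how well it separates real samples from their mirror images in the hyperplane $\langle w,\bar X\rangle=0$. The $m$ trained discriminators together form the inverse of the last layer.

> **Algorithm 1: Layerwise Discriminator Training.** The constants are fixed in Section 4. Every estimate uses fresh samples.
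>
> For $\ell=L,\dots,1$:
>
> 1. Center the samples and project them on their top $d_\ell$ principal directions. Call the result $X$.
> 2. *Initialization.* Build a list of unit vectors $w$ from random contractions of the cumulants of $X$. Keep those whose empirical objective is at least $2c_0$ at both scales $h_1$ and $h_2$.
> 3. *Discriminator training.* For each kept $w$ and for $r=r_0,(1-c_1)r_0,(1-c_1)^2r_0,\dots$ down to $r_*$, set $h=r^{4/5}$. Add to $w$ a minibatch estimate of $\beta h^2\nabla\mathcal L_h(w)$, and normalize.
> 4. *Generator update.* Keep one vector $\hat w_j$ from each cluster and set $\hat x_j=\langle\hat w_j,\bar X\rangle$. Regress the samples on $(\hat x,1)$ to get $\hat W_{\ell+1},\hat b_{\ell+1}$. From now on replace each sample by $\phi^{-1}(\hat x)$.
>
> Finally, fit a Gaussian of rank $d$ to get $\hat W_1,\hat b_1$.

### 3.2 Roadmap of the Proof

The first step is to understand the one-dimensional marginals of $x$. The inner layers create $\Theta(d)$ further surfaces of discontinuity, so direct estimates lose powers of $d$. We cannot afford this, because the scale at which a jump becomes visible determines the order of the cumulants that we need. We construct vector fields on the latent space that move chosen neurons while freezing every inner neuron that is close to its kink. Along these fields the inner layers behave like a smooth map. Integration by parts then gives dimension-free bounds (Lemmas 1–3).

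The second step is to find the jumps without searching the sphere. If $\langle v,X\rangle$ has a jump, then Stein's identity fails badly in direction $v$. This forces $\mathrm{Cov}(X)v$ to lie near the span of a constant number of higher cumulants contracted with $v$. These vectors depend on the unknown $v$, but a random contraction captures them with inverse-polynomial probability (Lemma 4).

The third step is local. Near a true neuron, $\mathcal L_h$ is approximately a strongly concave quadratic on the sphere. Gradient ascent with shrinking $h$ reaches accuracy $r$ from about $r^{-6/5}$ samples (Lemma 6 and Proposition 3). This beats the usual $r^{-2}$, which is why the hidden layers contribute a lower-order term.

## 4 Learning the Network

### 4.1 Where the Density Jumps

The following three lemmas are proved in Appendix B.

**Lemma 1 (Slices).** *Let $i\ne j$ be in $[m]$, let $t\in\mathbb R$, and let $0<h\le1$.*

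*(a) $\Pr[|y_i-t|\le h]\le Ch$ and $\Pr[|y_i|\le h,\ |y_j|\le h]\le Ch^{9/5}$.*

*(b) If $\|g\|_*<\infty$, the limit $\mu_{i,t}(g)=\lim_{h\to0}\frac1{2h}\mathbf E[g\,\mathbf 1\{|y_i-t|\le h\}]$ exists, and $|\mu_{i,t}(g)|\le C\|g\|_*$. For every test function $F$,*
$$\Big|\frac1h\mathbf E\Big[F\Big(\frac{y_i-t}h\Big)g\Big]-\mu_{i,t}(g)\int F\Big|\le Ch^{1/3}\|g\|_*.$$

*(c) The functional $\mu_i=\mu_{i,0}$ satisfies $\mu_i(1)\ge c$.*

*Parts (a) and (b) do not use (R3).*

**Lemma 2 (Non-degeneracy).** *We have $\mathrm{Cov}(x)\succeq cI$. If $u_i=0$, then for every $t$,*
$$\mu_i\big((f_u-t)^2\big)\ge c\big(\|u\|^2+(t-\mathbf Ef_u)^2\big).$$

**Lemma 3 (No False Jumps).** *For each $\eta\in(0,1)$ there is a constant $h_\eta>0$ with the following property. Let $d^{-1/4}\le h\le h_\eta$, and let $u$ be a unit vector with $\|u\|_\infty^2\le1-\eta$. Then $|\mathbf E\psi((f_u-t)/h)|\le h^{11/10}$ for every $t$.*

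**Remark 1.** Suppose that (R1) and (R2) hold and $\mathbf EY_\nu=0$. Lemma 1(a), applied to the network cut after the layer of $\nu$, gives $\mathbf E|Y_\nu|\ge c$. The positive and negative parts of $Y_\nu$ have equal means, and $\mathbf EY_\nu^2\le C$. By Cauchy–Schwarz both signs have probability at least $c$, which is (R3).

For a compactly supported $C^1$ function $F$ and $s>0$, splitting the integral at zero gives
$$\int F'(s\phi(r)-t)\,dr=s^{-1}(a^{-1}-1)F(-t).$$
Lemma 1(b), after rescaling, therefore gives the *jump formula*. For $F\in\{\Psi,\psi,\psi'\}$, $s\in[c,C]$, $|t|\le1$ and small $h$,
$$\frac1h\mathbf E\Big[F'\Big(\frac{sx_i}h-t\Big)g\Big]=\frac{a^{-1}-1}{s}\,F(-t)\,\mu_i(g)+O(h^{1/3}\|g\|_*).\tag{2}$$

### 4.2 Initializing the Discriminator

Let $X=Ax+b\in\mathbb R^m$, where $A$ has singular values in $[c,C]$ and $\|\mathbf EX\|\le1$. Step 1 of the algorithm will ensure this. By Lemma 2, $\Sigma=\mathrm{Cov}(X)$ has eigenvalues in $[c,C]$. Hence for $p\ge2$,
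$$c\|w\|\le\|\langle w,\bar X\rangle\|_p\le C\sqrt p\,\|w\|.\tag{3}$$

Let $w_i^*\in\mathbb R^{m+1}$ be the unit vector with $\langle w_i^*,\bar X\rangle=s_ix_i$ and $s_i>0$. By (1), $s_i\in[c,C]$. The vectors $w_i^*$ are at mutual distance at least $c$, and for a suitable constant $C_1$ they lie in
$$\mathcal Q=\{w=(v,t)\in\mathbb R^m\times\mathbb R:\ \|w\|=1,\ |t|\le C_1\|v\|\}.$$

**Lemma 4 (A Short List).** *Let $\eta>0$ be a small constant. Given a $d^{-C_\eta}$-sampler for $X$, one can compute in time $d^{C_\eta}$ a list of points of $\mathcal Q$. With probability $1-d^{-2}$, the list contains a point within $C\eta$ of every $w_i^*$.*

*Proof.* Let $\mathcal K_k$ be the $k$-th cumulant tensor of $X$, the $k$-th derivative at zero of $\log\mathbf Ee^{\langle\xi,X\rangle}$.

*Step 1: cumulants are small.* We claim that for $k\ge2$ and all $v$,
$$\|\mathcal K_k(v,\cdot,\dots,\cdot)\|_F\le C_k\|v\|.\tag{4}$$
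Define symmetric tensor-valued polynomials $P_k$ by
$$e^{\langle\xi,X\rangle}/\mathbf Ee^{\langle\xi,X\rangle}=\sum_{k\ge0}\langle P_k(X),\xi^{\otimes k}\rangle/k!.$$
Comparing coefficients gives, for $k\ge1$ and symmetric $T$,
$$\mathbf EP_k=0,\qquad \partial_{X_j}\langle T,P_k\rangle=k\langle T(e_j,\cdot),P_{k-1}\rangle,\qquad \mathbf E[\langle v,X\rangle P_k]=\mathcal K_{k+1}(v,\cdot).$$
Since $X$ is a $C$-Lipschitz image of $z$, it satisfies a Poincaré inequality with constant $C$. The first two identities and induction on $k$ give $\|\langle T,P_k\rangle\|_2\le C_k\|T\|_F$. The third identity and Cauchy–Schwarz give (4).

*Step 2: a jump is seen by boundedly many cumulants.* Fix $i$. Let $v$ be the unit vector with $Z:=\langle v,X\rangle=sx_i+t$ and $s>0$. Then $s\in[c,C]$, $|t|\le C_1$, and $w_i^*$ is proportional to $(v,-t)$.

Put $g(r)=h^{-1/2}\Psi((r-t)/h)$. Lemma 1(a) gives $\mathbf Eg(Z)^2\le C$, and (2) gives $\mathbf Eg'(Z)\ge ch^{-1/2}$. Choose $h$, depending only on $\eta$ and the constants, so that $\mathbf Eg'(Z)\ge2/\eta$.

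We now replace $g$ by a polynomial. Since $g$ is $C^4$ with compact support, cutting its Fourier integral at a frequency $C_\eta$ changes $g$ and $g'$ uniformly by at most $1/2$. In the remaining integral, replace $e^{\mathrm i\omega r}$ by its Taylor polynomial of degree $n$. The errors in the function and its derivative are at most $C_\eta(C_\eta|r|)^j/j!$, with $j=n+1$ and $j=n$ respectively. Since $\|Z\|_{2j}\le C\sqrt j$, their $L^2$ norms at $r=Z$ are below $1/2$ for a suitable $n=n(\eta)$. We obtain a real polynomial $q$ of degree at most $n$, with coefficients bounded by $C_\eta$, such that
$$\mathbf Eq(Z)^2\le C,\qquad \mathbf Eq'(Z)\ge1/\eta.$$

Expanding $\mathbf E[Xe^{\lambda Z}]=\mathbf Ee^{\lambda Z}\sum_{k\ge1}\mathcal K_k(v^{\otimes(k-1)},\cdot)\lambda^{k-1}/(k-1)!$ in powers of $\lambda$ shows that
$$\mathrm{Cov}(X,q(Z))=\sum_{k=2}^{n+1}\frac{\mathbf Eq^{(k-1)}(Z)}{(k-1)!}\,\mathcal K_k(v^{\otimes(k-1)},\cdot).$$
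The left side has norm at most $C$, and the term $k=2$ equals $\mathbf Eq'(Z)\,\Sigma v$. Dividing by $\mathbf Eq'(Z)$ gives
$$\Big\|\Sigma v-\sum_{k=3}^{n+1}\lambda_k\,\mathcal K_k(v^{\otimes(k-1)},\cdot)\Big\|\le C\eta,\qquad\sum_k|\lambda_k|\le B,\tag{5}$$
where $B\ge1$ depends only on $\eta$ and the constants.

*Step 3: random contraction.* Put $\gamma=\eta/B$. Cumulants are polynomials in moments. So $d^{C_\eta}$ samples give symmetric estimates with $\|\hat{\mathcal K}_k-\mathcal K_k\|_F\le\gamma$ for $2\le k\le n+1$, with probability $1-d^{-3}$. The estimates also satisfy (4). Write $\hat\Sigma=\hat{\mathcal K}_2$.

Fix $k\ge3$. Draw a tensor $\Gamma$ of order $k-2$ with independent standard Gaussian entries, and form the symmetric matrix
$$M(\Gamma)=\hat{\mathcal K}_k(\Gamma,\cdot,\cdot)=\sum_I\Gamma_IM_I.$$
By (4), $\|\sum_IM_I^2\|\le C_k^2$. The bound $\mathbf E\|\sum_I\Gamma_IM_I\|\le(2\log(2m)\|\sum_IM_I^2\|)^{1/2}$ [Tro15, Theorem 4.1.1] gives $\mathbf E\|M(\Gamma)\|\le\sigma:=C_k\sqrt{2\log(2m)}$.

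Write $\Gamma=g_0T+\Gamma_\perp$, where $T=v^{\otimes(k-2)}$ and $g_0$ is a standard Gaussian independent of $\Gamma_\perp$. By Jensen's inequality, $\mathbf E\|M(\Gamma_\perp)\|\le\sigma$. With probability at least $\frac12\Pr[g_0\ge2\sigma/\gamma]\ge d^{-C_\eta}$, we therefore have
$$\|M(\Gamma)/g_0-M(T)\|\le\gamma.\tag{6}$$

Let $K=\lceil C_k^2/\gamma^2\rceil$, and let $E_k$ be the span of the top $K$ singular vectors of $M(\Gamma)$. By (4), $\|M(T)\|_F\le C_k$, so the $(K+1)$-st singular value of $M(T)$ is at most $\gamma$. Under (6), that of $M(\Gamma)/g_0$ is at most $2\gamma$. Hence $M(T)v$ is within $3\gamma$ of $E_k$, and $\mathcal K_k(v^{\otimes(k-1)},\cdot)$ is within $4\gamma$ of $E_k$.

Do this independently for each $k$, and put $E=\sum_kE_k$. This space has dimension at most $C_\eta$. With probability at least $d^{-C_\eta}$, (6) holds for all $k$. Then (5) shows that $v$ is within $C\eta$ of $\hat\Sigma^{-1}E$. Add to the list an $\eta$-net of $\mathcal Q\cap(\hat\Sigma^{-1}E\times\mathbb R)$, which has constant size. The procedure does not depend on $i$. After $d^{C_\eta}$ repetitions it has succeeded for every $i$ with probability $1-d^{-3}$. ∎

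By (2) and Lemma 1(c), there is a constant $c_0>0$ such that $\mathcal L_h(w_i^*)\ge4c_0$ for all $i$ and all small $h$. The next lemma is a converse.

**Lemma 5 (Large Values Suffice).** *For every constant $r_0>0$ there are constants $h_1\ge h_2>0$ such that the following holds for large $d$. Every $w_i^*$ has objective at least $4c_0$ at both scales. Every $w\in\mathcal Q$ with $\mathcal L_{h_1}(w)\ge c_0$ and $\mathcal L_{h_2}(w)\ge c_0$ is within $r_0$ of some $w_i^*$.*

*Proof.* Take $h_1$ small, put $\eta=h_1^6$, and then take $h_2$ small. Write $\langle w,\bar X\rangle=s(f_u-t)$ with $\|u\|=1$ and $s\in[c,C]$.

If $\|u\|_\infty^2\le1-\eta$, Lemma 3 at scale $h_2/s$ gives $\mathcal L_{h_2}(w)\le Ch_2^{1/10}<c_0$. So $\|u-\sigma e_i\|\le\sqrt{2\eta}$ for some index $i$ and sign $\sigma$. For a suitable $t'$, the variables $\langle w,\bar X\rangle$ and $\sigma(sx_i-t')$ then differ by at most $Ch_1^3$ in $L^2$. Since $\psi$ is odd and Lipschitz,
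$$\mathcal L_{h_1}(w)=\frac{\sigma}{h_1}\mathbf E\,\psi\Big(\frac{sx_i-t'}{h_1}\Big)+O(h_1).$$

Suppose $|t'|>h_1$. Then $r\mapsto\psi((s\phi(r)-t')/h_1)$ is supported on an interval of length $O(h_1)$ on which $\phi$ is linear, so its integral is zero. Lemma 1(b) gives $\mathcal L_{h_1}(w)=O(h_1^{1/3})<c_0$. Therefore $|t'|\le h_1$.

Now (2) and $\Psi\ge0$ force $\sigma=+1$. By (3), $\|w-(s/s_i)w_i^*\|\le Ch_1$. Both $w$ and $w_i^*$ are unit vectors, so $\|w-w_i^*\|\le Ch_1\le r_0$. ∎

### 4.3 Training the Discriminator

Write $g_h(w)=h^2\nabla\mathcal L_h(w)=\mathbf E[\psi'(\langle w,\bar X\rangle/h)\bar X]$.

**Lemma 6 (Contraction).** *There are constants $r_0,\beta,c_1,c_2>0$ with the following property. Let $w$ be a unit vector with $\|w-w_i^*\|\le r\le r_0$, and let $h=r^{4/5}$. If $\|\hat g-g_h(w)\|\le c_2r$, then the normalization of $w+\beta\hat g$ is within $(1-c_1)r$ of $w_i^*$. Moreover, $\Pr[|\langle w,\bar X\rangle|\le2h]\le Ch$.*

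*Proof.* Put $\Delta=w-w_i^*$, $U=s_ix_i/h$ and $U'=\langle\Delta,\bar X\rangle/h$. By (3), $\|U'\|_p\le C_ph^{1/4}$. Lemma 1(a) and Markov's inequality show that the event $\mathcal E=\{|U|\le3\}\cup\{|U'|>1\}$ has probability at most $Ch$. This proves the last claim.

Expand $\psi'(U+U')=\psi'(U)+\psi''(U)U'+\mathrm{Rem}$, where $|\mathrm{Rem}|\le CU'^2\mathbf 1_{\mathcal E}$. Multiply by $\langle v,\bar X\rangle$ for a unit vector $v$, and take expectations.

- The first term gives $O(h^{4/3})$, by (2) and $\psi(0)=0$.
- The second gives $-v^TH\Delta+O(h^{1/3}r)$, by (2) and $\psi'(0)=-1$. Here $H=s_i^{-1}(a^{-1}-1)\,\mu_i(\bar X\bar X^T)$.
- The remainder gives at most $Ch^{1/2}h^{9/10}$, by Hölder's inequality.

Since $h^{4/3}=r^{16/15}$, we obtain
$$\|g_h(w)+H\Delta\|\le Cr^{16/15}.$$

We have $0\preceq H\preceq CI$. Also $Hw_i^*=0$, because $|x_i|\le h$ on the slab $|y_i|\le h$ that defines $\mu_i$. Given $v\perp w_i^*$, subtract a multiple of $w_i^*$ to get $v'$ with $\langle v',\bar X\rangle=f_u-t$ and $u_i=0$. Lemma 2 and (3) give
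$$v^THv=v'^THv'\ge c\|v'\|^2\ge c\|v\|^2.$$
Call this last constant $8c_2$, and take a constant $\beta\le1/\|H\|$.

For small $r_0$ we have $\|\hat g+H\Delta\|\le2c_2r$. The component of $w+\beta\hat g$ orthogonal to $w_i^*$ then has norm at most $(1-6\beta c_2)r$. Its component along $w_i^*$ is at least $1-Cr$. The distance after normalization is at most the ratio of these two numbers. So the claim holds with $c_1=\beta c_2$. ∎

**Proposition 3 (Removing One Layer).** *Let $G$ be regular with $L\ge1$, and let $0<\tau\le1/2$. Suppose we have a $\tau'$-sampler for $G$ with $\tau'\le\tau/(d\log(1/\tau))^C$. One round of Algorithm 1 uses $d^C\tau^{-5/4}$ samples and operations. With probability $1-1/d$, there is a scaled permutation $S$ with nonzero entries in $[c,C]$ such that the round returns:*

- *a $\tau$-sampler for $Sy^{(L)}$;*
- *estimates with $\|\hat W_{L+1}-W_{L+1}S^{-1}\|_F+\|\hat b_{L+1}-b_{L+1}\|\le\tau$.*

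*Proof.* We follow the four steps of the round.

*Step 1.* By Lemma 2, the covariance of $G(z)$ has $m$ eigenvalues in $[c,C]$, and the others are zero. Estimate the mean and covariance to a small constant accuracy. Let the rows of $P$ be the top $m$ eigenvectors of the estimate, and let $\hat\mu$ be the estimated mean. Because of the eigenvalue gap, $PW_{L+1}$ has singular values in $[c,C]$. So $X=P(G(z)-\hat\mu)$ meets the assumptions of Section 4.2, and we have a $\tau'$-sampler for it.

*Step 2.* Take $r_0$ from Lemma 6 and $h_1,h_2$ from Lemma 5. By (3), $\mathcal L_h$ is $C/h^2$-Lipschitz. Apply Lemma 4 with $\eta=ch_2^2$. Then each $w_i^*$ has a nearby list element with objective at least $3c_0$ at both scales. Estimate all objective values within $c_0$, and keep the vectors whose two estimates are at least $2c_0$. Every kept vector is within $r_0$ of some $w_i^*$, and every $i$ occurs. These two steps cost $d^C$.

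*Step 3.* Put $r_*=\tau/d^C$ and $\Lambda=d\log(1/r_*)$. Consider one update, with $r\ge r_*$. Compare the exact summand $\psi'(\langle w,\bar X\rangle/h)\bar X$ with the one computed from the sampler. Both have norm at most $C(\sqrt d+\|z\|)$. The event $1+\|z\|>\Lambda$ has probability at most $r_*^d$, so it contributes at most $r_*^3$ to their first and second moments.

Outside this event, both summands have norm at most $C\Lambda$, and they differ by at most $C\tau'\Lambda^2/h$. Both vanish unless $|\langle w,\bar X\rangle|\le2h$, which has probability at most $Ch$. So the computed summand has bias at most $C\tau'\Lambda^2+2r_*^3\le c_2r/2$ and second moment at most $C\Lambda^2h$.

By Chebyshev's inequality, a minibatch of size $n$ misses the accuracy $c_2r$ with probability at most
$$C\Lambda^2h/(nr^2)\le C\Lambda^2r_*^{-6/5}/n.$$
There are $d^C$ vectors and $O(\log(1/r_*))$ updates. Hence $n=\Lambda^Cr_*^{-6/5}$ suffices for a union bound, and the total cost is at most $d^C\tau^{-5/4}$. By Lemma 6, every vector ends within $r_*$ of its $w_i^*$.

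*Step 4.* The final vectors form $m$ separated clusters. With one vector from each, we get $\|\hat x-Sx\|\le Cdr_*(1+\|z\|)$, where $S$ is a scaled permutation with entries $s_i$. The map $\phi^{-1}$ is Lipschitz and commutes with $S$. So $\phi^{-1}(\hat x)$ is a $\tau$-sampler for $Sy$.

Finally, $G(z)=W_{L+1}S^{-1}(Sx)+b_{L+1}$ holds exactly. By Lemma 2 and (1), the second moment matrix of $(Sx,1)$ is at least $(c/d)I$. With $d^C$ samples, the same holds for the empirical second moment matrix of $(\hat x,1)$. The true coefficients leave a root mean square residual of at most $Cd^2r_*$. So least squares recovers them within $Cd^3r_*\le\tau$. ∎

### 4.4 Recovering the Generator

#### Proof of Theorem 1

Put $\tau_1=(\epsilon/d^C)^{9/8}$ and $\tau_{\ell+1}=\tau_\ell/(d\log(1/\tau_\ell))^C$. Then $\tau_L\ge d^{-C}\epsilon^{6/5}$.

The map $z\mapsto Sy^{(L)}$ is a regular network with one hidden layer fewer and with $\kappa$ replaced by a larger constant. So we may apply Proposition 3 for $\ell=L,\dots,1$ with accuracy $\tau_\ell$, conditioning each time on the earlier rounds. This costs $d^C\epsilon^{-3/2}$. It yields scaled permutations $S_\ell$ and, for every $\ell\ge2$, estimates within $\tau_1$ of $W'_\ell=S_\ell W_\ell S_{\ell-1}^{-1}$ and $b'_\ell=S_\ell b_\ell$. It also yields a $\tau_1$-sampler for the Gaussian vector $S_1W_1z+S_1b_1$.

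*Parameters.* Let $\epsilon'$ be a small constant multiple of $\epsilon$. With $Cd^2/\epsilon'^2$ samples, the empirical mean and covariance of this Gaussian are accurate to $\epsilon'$ in Euclidean and Frobenius norm, with probability $0.995$. The sampler's error contributes only $O(d\tau_1)$. Let $\hat b_1$ be the empirical mean. Let $\hat W_1\hat W_1^T$ be the best rank-$d$ approximation of the empirical covariance, which is accurate to $2\epsilon'$.

For matrices $U,V$ with $d$ columns, [TBS+16, Lemma 5.4] gives
$$\min_{O\text{ orthogonal}}\|U-VO\|_F\le2\|UU^T-VV^T\|_F/\sigma_d(V).$$
So there is an orthogonal $S_0$ such that $W_1'=S_1W_1S_0^{-1}$ satisfies $\|\hat W_1-W'_1\|_F\le C\epsilon'$. This proves part 1.

*Wasserstein distance.* By (1) and the Lipschitz bounds,
$$\|\hat G(z)-G'(z)\|\le C\|(\hat W_1-W_1')z+\hat b_1-b_1'\|+C\tau_1(\sqrt d+\|z\|).$$
The $L^2$ norm of the right side is at most $\epsilon$. Since $p_{G'}=p_G$, this proves part 2.

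*Total variation.* Let all layers be square. Let $\tilde G$ have the first layer of $G'$ and the other layers of $\hat G$. Pinsker's inequality for the two Gaussians and data processing give $d_{TV}(p_{\hat G},p_{\tilde G})\le C\epsilon'\le\epsilon/2$.

Both $G'$ and $\tilde G$ are bijections. Put $\Lambda=d\log(1/\tau_1)$ and $\tilde z=\tilde G^{-1}(G'(z))$. Suppose $\|z\|\le\Lambda$, which fails with probability at most $\tau_1$. Inverting layer by layer shows that $\|\tilde z-z\|\le C\tau_1\Lambda$. It also shows that the preactivations of $\tilde G$ at $\tilde z$ are within $C\tau_1\Lambda$ of those of $G'$ at $z$. By Lemma 1(a), applied to each layer, the two patterns agree except with probability $CN\tau_1\Lambda$.

When the patterns agree, the ratio of the Jacobian determinants is $1+O(d\tau_1)$. The ratio of the Gaussian densities at $\tilde z$ and $z$ is $1+O(\tau_1\Lambda^2)$. Hence
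$$d_{TV}(p_{G'},p_{\tilde G})=\mathbf E\Big[\Big(1-\frac{p_{\tilde G}}{p_{G'}}\big(G'(z)\big)\Big)_+\Big]\le C\tau_1\Lambda^2\le\epsilon/2.$$
This proves part 3. The total failure probability is at most $L/d+0.005\le0.01$. ∎

## References

- [ABGM14] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014.
- [ABH+18] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS 2018.
- [AL23] Z. Allen-Zhu, Y. Li. Forward super-resolution: how can GANs learn hierarchical generative models for real-world distributions. ICLR 2023.
- [BALV24] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. CLeaR 2024.
- [BKS+06] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.
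- [BMR19] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR 2019.
- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. NeurIPS 2022.
- [CLLZ22] S. Chen, J. Li, Y. Li, A. Zhang. Learning polynomial transformations. arXiv:2204.04209.
- [GPM+14] I. Goodfellow et al. Generative adversarial nets. NeurIPS 2014.
- [IH81] I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- [KKP96] A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. J. Math. Phys., 1996.
- [KLT20] V. Kontonis, S. Liu, C. Tzamos. Convergence and sample complexity of SGD in GANs. arXiv:2012.00732.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [LD20] Y. Li, Z. Dou. Making method of moments great again? How can GANs learn distributions. arXiv:2003.04033.
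- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [Lia21] T. Liang. How well generative adversarial networks learn distributions. JMLR, 2021.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LLDD20] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- [RK20] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.
- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.
- [TBS+16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML 2016.
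- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- [WDS19] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS 2019.

## A Additional Notation

Let $\chi(s)=\min(1,(2-|s|)_+)$. This function equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Identities involving derivatives hold almost everywhere.

For a bounded Lipschitz vector-valued function $V$ of $z$, put $[V]=\sup\|V\|+\operatorname{ess\,sup}\|\nabla V\|_F$. If $V$ takes values in $\mathbb R^d$, put
$$\partial_Vg=\langle V,\nabla g\rangle,\qquad \operatorname{Div}V=\langle z,V\rangle-\operatorname{tr}\nabla V.$$
Then
$$\mathbf E\,\partial_Vg=\mathbf E[g\operatorname{Div}V],\qquad \operatorname{Div}(gV)=g\operatorname{Div}V-\partial_Vg,\qquad\|\operatorname{Div}V\|_p\le C_p[V].\tag{7}$$
The last bound is Meyer's inequality [Nua06, Proposition 1.5.4]. It holds for every $p<\infty$, with $C_p$ independent of the dimension.

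**Lemma 7 (Integration by Parts).** *Let $f$ be Lipschitz with $\partial_Vf\ge0$. Put $p_h=\Pr[|f-t|\le h]$ and $p_0=\Pr[\partial_Vf<1]$. Then*
$$p_h\le p_0+Ch[V].$$
*If also $\partial_Vf\le1$, and $F$ is a test function with $\int F=0$, then*
$$\big|\mathbf E\big[F(\tfrac{f-t}h)\,g\big]\big|\le C\|g\|_*\big(p_0^{3/4}+h[V]p_h^{1/2}\big),\qquad \big|\mathbf EF(\tfrac{f-t}h)\big|\le p_0+Ch[V]p_h^{9/10}.$$

*Proof.* For the first claim, apply (7) to $f-t$ clipped to $[-h,h]$.

For the others, let $F_1(s)=\int_{-\infty}^sF$, which is bounded and supported in $[-1,1]$. By (7),
$$\mathbf E\big[F(\tfrac{f-t}h)\,g\,\partial_Vf\big]=h\,\mathbf E\big[F_1(\tfrac{f-t}h)\,(g\operatorname{Div}V-\partial_Vg)\big].$$
Removing the factor $\partial_Vf$ changes the left side by at most $\mathbf E[|g|\mathbf 1\{\partial_Vf<1\}]$. Hölder's inequality and Meyer's inequality give both bounds. ∎

Let $0<\delta\le1$. A locally Lipschitz matrix field $M(z)$ is *$\delta$-tame* if $\|M\|\le C$ and
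$$\sum_{k=1}^d\|(\partial_kM)v\|^2\le(C/\delta)^2\|v\|^2\quad\text{for all vectors }v,$$
and the same holds for $M^T$. The following fields are $\delta$-tame:

- constant matrices of norm at most $C$;
- diagonal matrices whose entries are bounded by $C$ and are $C/\delta$-Lipschitz in $z$.

By the product rule, sums and products of boundedly many tame fields are tame. The inverse of a tame field is tame if it is bounded, since $\partial(M^{-1})=-M^{-1}(\partial M)M^{-1}$. If $M$ is $\delta$-tame and $v(z)$ is Lipschitz, then
$$[Mv]\le C\big(\delta^{-1}\sup\|v\|+[v]\big).\tag{8}$$

## B Where the Density Jumps

### B.1 Moving the Last Layer While Freezing the Kinks

**Lemma 8 (Steering).** *Assume (R1) and (R2). There is a constant $\delta_0\in(0,1)$ with the following property. Let $\delta\le\delta_0$, and let $T\subseteq[m]$ have size at most $\theta d/4$. Then there are a $C/\delta$-Lipschitz function $\zeta:\mathbb R^d\to[0,1]$ and $\delta$-tame fields $R(z)\in\mathbb R^{d\times m}$ and $Q(z)\in\mathbb R^{m\times m}$ such that:*

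1. *$\Pr[\zeta<1]\le\delta^{\theta d/8}$;*
2. *$\partial_{Rv}\,y=Qv$ for all $v\in\mathbb R^m$, and $\|Q\|\le C\zeta$;*
3. *$(Qv)_j=\zeta v_j$ whenever $j\in T$ or $|y_j|\le\delta$.*

*Proof.* *Few neurons are near their kinks.* Put
$$n(z)=\sum_\nu\chi\big(Y_\nu/(2\delta)\big),\qquad \zeta=\chi\big(4n/(\theta d)\big).$$
Then $\|\nabla\zeta\|\le CN/(\delta d)\le C/\delta$. If $\zeta<1$, at least $k=\lceil\theta d/4\rceil$ neurons have $|Y_\nu|<4\delta$.

Fix a pattern $D$ and a set of $k$ neurons. On the region with pattern $D$, their preactivations agree with an affine function of $z$. By (R2), this affine function is a Gaussian vector with covariance at least $\theta^2I_k$. It lies in $[-4\delta,4\delta]^k$ with probability at most $(4\delta/\theta)^k$. There are at most $4^N$ choices of the pattern and the set, and $N\le Ck$. So $\Pr[\zeta<1]\le(C\delta)^k\le\delta^{k/2}$ for small $\delta_0$. This is property 1.

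*A smoothed Jacobian.* Let $\mathcal W\in\mathbb R^{N\times N}$ have the blocks $W_2,\dots,W_L$ just below the diagonal and zeros elsewhere. Let $B=(W_1;0;\dots;0)$. With $D=D(z)$ the true pattern, the Jacobian of $Y$ is $J=(I-\mathcal WD)^{-1}B$.

Let $\tilde D(z)$ be diagonal, with entries that equal $\phi'(Y_\nu)$ when $|Y_\nu|\ge\delta$ and interpolate linearly in between. Put
$$\tilde J=(I-\mathcal W\tilde D)^{-1}B=\sum_{j<L}(\mathcal W\tilde D)^jB.$$
This field is $\delta$-tame, and
$$J-\tilde J=(I-\mathcal WD)^{-1}\mathcal W(D-\tilde D)\tilde J.\tag{9}$$

View $T$ as a set of neurons of the last hidden layer. On the open set $\Omega=\{n<3\theta d/4\}$, the set $S=T\cup\{\nu:|Y_\nu|<2\delta\}$ has at most $\theta d$ elements. The matrix $D-\tilde D$ is supported on $S$. So (9) shows that the rows indexed by $S$ satisfy $J_S=(I+M)\tilde J_S$ with $\|M\|\le C$. By (R2), the $|S|$-th singular value of $\tilde J_S$ is at least $c$.

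*A smooth right inverse.* Let $Z$ be diagonal, with $Z_\nu=1$ on $T$ and $Z_\nu=\chi(Y_\nu/\delta)$ elsewhere. It is supported on $S$. Put
$$K=Z\tilde J\tilde J^TZ+I-Z^2.$$
On $\Omega$ we have $K\succeq cZ^2+I-Z^2\succeq cI$. Let $\iota:\mathbb R^m\to\mathbb R^N$ be the inclusion of the last hidden layer, and define
$$R=\zeta\,\tilde J^TZK^{-1}\iota,\qquad Q=\iota^T\tilde JR.$$
Both fields are $\delta$-tame on $\Omega$. They vanish outside the closed subset $\{n\le\theta d/2\}$, so they extend by zero to tame fields on $\mathbb R^d$. Clearly $\|Q\|\le C\zeta$.

If $Z_\nu=1$, then row $\nu$ of $\tilde J\tilde J^TZ$ equals row $\nu$ of $K$. Hence $(\tilde JRv)_\nu=\zeta(\iota v)_\nu$. This gives property 3.

It also shows that $\tilde JRv$ vanishes at every neuron with $|Y_\nu|\le\delta$ in the first $L-1$ layers. So $(D-\tilde D)\tilde JRv$ is supported on the last hidden layer, which $\mathcal W$ maps to zero. By (9), $JR=\tilde JR$. This gives property 2. ∎

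### B.2 Proof of Lemma 1

Apply Lemma 8 with $T=\{i,j\}$ and $\delta=\delta_0h^{1/10}$, and put $V=Re_i$. Then
$$\partial_Vy_i=\zeta,\qquad\partial_Vy_j=0,\qquad[V]\le Ch^{-1/10},\qquad\Pr[\zeta<1]\le h^4.$$
Lemma 7 first gives $\Pr[|y_i-t|\le h]\le Ch^{9/10}$. For test functions with $\int F=0$, it then gives
$$\big|\mathbf E\big[F(\tfrac{y_i-t}h)\,g\big]\big|\le C\|g\|_*\big(h^3+h^{1-1/10+9/20}\big)\le Ch^{4/3}\|g\|_*.\tag{10}$$

Let $A_h=\frac1{2h}\mathbf E[g\,\mathbf 1\{|y_i-t|\le h\}]$. For $h/2\le h'\le h$, (10) gives $|A_h-A_{h'}|\le Ch^{1/3}\|g\|_*$. Summing over dyadic scales shows that the limit $\mu_{i,t}(g)$ exists and is within $Ch^{1/3}\|g\|_*$ of $A_h$. Taking $h=1$ bounds the limit. For a general $F$, apply (10) to $F-\frac12(\int F)\mathbf 1_{[-1,1]}$. This proves (b). The case $g=1$ gives the first bound in (a).

For the second bound, apply (7) to the product of $\chi(y_j/h)$ with $y_i$ clipped to $[-h,h]$. This gives
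$$\mathbf E\big[\zeta\,\mathbf 1\{|y_i|\le h\}\,\chi(y_j/h)\big]\le h\Pr[|y_j|\le2h]^{9/10}\,\|\operatorname{Div}V\|_{10}\le Ch^{9/5}.$$
Adding $\Pr[\zeta<1]$ finishes (a).

For (c), the set $\{y_i\le0\}$ has mass in $[\alpha,1-\alpha]$, and its $h/C$-neighborhood lies in $\{y_i\le h\}$. Gaussian isoperimetry gives $\Pr[0<y_i\le h]\ge ch$. ∎

### B.3 Spread Directions

Fix a unit vector $u$ and an index $i$. Let $T$ consist of $i$ and the $\lfloor\theta d/4\rfloor-1$ coordinates where $|u_j|$ is largest. Let $u'$ be $u$ with the coordinates in $T$ set to zero, so that $\|u'\|_\infty\le C/\sqrt d$.

For the rest of Appendix B, $\zeta,R,Q$ come from Lemma 8 with this $T$ and with $\delta=\delta_0$. The function $\varphi(s)=\phi'(s)(1-\chi(2s/\delta_0))$ is $C$-Lipschitz. It vanishes for $|s|\le\delta_0/2$ and equals $\phi'(s)$ for $|s|\ge\delta_0$. By Lemma 8,
$$\partial_{Rv}f_u=\zeta\sum_ju_j(\phi'-\varphi)(y_j)\,v_j+\sum_ju_j\varphi(y_j)(Qv)_j.\tag{11}$$
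If $v$ is supported on $T$, this becomes
$$\partial_{Rv}f_u=\zeta\sum_{j\in T}u_j\phi'(y_j)\,v_j+\sum_ju'_j\varphi(y_j)(Qv)_j,\tag{12}$$
and the last sum is at most $C\zeta\|u'\|\|v\|$ in absolute value.

Formula (12) handles small $u'$. When $u'$ is large, we move the many neurons that are close to their kinks and use the difference between the two slopes.

**Lemma 9.** *Suppose $\|u'\|\ge\eta$ and $d^{-1/4}\le h\le c_\eta$. Then there is a field $V$ with*
$$[V]\le h^{-1/20},\qquad0\le\partial_Vf_u\le1,\qquad\Pr[\partial_Vf_u<1]\le h^2,\qquad\partial_Vy_i=0.$$

*Proof.* Put $\lambda=h^{1/100}\le\delta_0/2$ and $v_j=-u'_j\psi(y_j/\lambda)$. Let $V_0=Rv$. By (8), $\|V_0\|\le C$ and $[V_0]\le C/\lambda$. Also $\partial_{V_0}y_i=\zeta v_i=0$. By (11),
$$q:=\partial_{V_0}f_u=\zeta A+\langle\gamma,v\rangle,$$
where
$$A=-\sum_ju_j'^2\phi'(y_j)\psi(y_j/\lambda),\qquad\gamma=Q^T\big(u_j\varphi(y_j)\big)_{j\le m}.$$
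We have $[\gamma]\le C$. The function $\phi'\psi$ is Lipschitz because $\psi(0)=0$. So $q$ is $C/\lambda$-Lipschitz. We show that $A$ has order $\lambda$ and that $\langle\gamma,v\rangle$ is smaller.

*The main term.* Since $-\int\phi'\psi=(1-a)/10$, Lemma 1 gives $\mathbf EA\ge c\eta^2\lambda$. Put $B=\sum_ju_j'^2\Psi(y_j/\lambda)^2$. Lemma 1(a) gives $\mathbf EB\le C\lambda$. The gradients of $A$ and $B$ have norm at most $C\lambda^{-1}(\sum_ju_j'^4)^{1/2}\le C/(\lambda\sqrt d)$. So both have variance at most $C/(\lambda^2d)$.

*The error term.* Define
$$U=\sum_ju_j'\Psi(y_j/\lambda)\,\gamma_jRe_j,\qquad\xi_j=\operatorname{Div}(\gamma_jRe_j).$$
We have $\partial_{Re_j}y_j=\zeta$ when $|y_j|\le\lambda$. The product rule in (7) therefore gives
$$\zeta\langle\gamma,v\rangle=\lambda\operatorname{Div}U-\lambda\sum_ju_j'\Psi(y_j/\lambda)\,\xi_j.$$
Hence $|\zeta\langle\gamma,v\rangle|\le\lambda|\operatorname{Div}U|+\lambda\sqrt B\,\|\xi\|$.

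By (8), $[U]\le C\|u'\|_\infty/\lambda$, so $\mathbf E(\operatorname{Div}U)^2\le C/(\lambda^2d)$. For every sign vector $\sigma$, the variable $\langle\sigma,\xi\rangle=\operatorname{Div}(R\,\mathrm{diag}(\sigma)\gamma)$ has $L^p$ norm at most $C_p$. For $p\ge2$ and uniformly random $\sigma$, we have $\|\xi\|^p\le\mathbf E_\sigma|\langle\sigma,\xi\rangle|^p$. So $\mathbf E\|\xi\|^p\le C_p$. With $p=1200$ this gives $\Pr[\|\xi\|>\lambda^{-1/4}]\le Ch^3$.

*Conclusion.* By Chebyshev's inequality and $d\ge h^{-4}$, the following all hold outside an event of probability $Ch^3\le h^2$:
$$\zeta=1,\qquad\|\xi\|\le\lambda^{-1/4},\qquad\max\big(|A-\mathbf EA|,\ |B-\mathbf EB|,\ |\operatorname{Div}U|\big)\le\lambda^2.$$
When they hold, $q\ge c\eta^2\lambda-C\lambda^{5/4}\ge\lambda^{3/2}$.

Set $V=V_0\,q/\max(q^2,\lambda^3)$. Then $\partial_Vf_u=q^2/\max(q^2,\lambda^3)$ lies in $[0,1]$ and equals $1$ when $q\ge\lambda^{3/2}$. The scalar factor is bounded by $\lambda^{-3/2}$ and is $C\lambda^{-4}$-Lipschitz. So $[V]\le C\lambda^{-4}\le h^{-1/20}$. ∎

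### B.4 Proof of Lemma 2

Let $u$ be a unit vector and let $d^{-1/4}\le h\le c$. We claim that there is a field $V$ with
$$[V]\le h^{-1/20},\qquad\partial_Vf_u\ge0,\qquad\Pr[\partial_Vf_u<1]\le h^2,$$
which also satisfies $\partial_Vy_i=0$ if $u_i=0$.

If $\|u'\|$ is below a small enough constant, take $V=(2/a)R(u-u')$. Then $[V]\le C$, and (12) gives $\partial_Vf_u\ge\zeta$. Otherwise use Lemma 9. This proves the claim. By Lemma 7,
$$\Pr[|f_u-t|\le h]\le Ch^{19/20}\quad\text{for all }t.\tag{13}$$
Taking $h$ to be a small constant gives $\mathrm{Var}f_u\ge h^2/2$. Hence $\mathrm{Cov}(x)\succeq cI$.

Now suppose $u_i=0$, and put $g=f_u-\mathbf Ef_u$. The function $t\mapsto\mu_i((g-t)^2)$ is minimized at $t_0=\mu_i(g)/\mu_i(1)$. By Lemma 1, $|t_0|\le C$, so $\|(g-t_0)^2\|_*\le C$.

Let $\omega=\chi(y_i/h)$. Then $\partial_V\omega=0$ and $\mathbf E\omega\ge ch$. By (7) and Cauchy–Schwarz,
$$ch\le\mathbf E[\omega\,\partial_Vg]=\mathbf E[\omega(g-t_0)\operatorname{Div}V]\le\mathbf E[\omega(g-t_0)^2]^{1/2}\,\mathbf E[\omega(\operatorname{Div}V)^2]^{1/2}.$$
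By Hölder's inequality, $\mathbf E[\omega(\operatorname{Div}V)^2]\le Ch^{9/10}h^{-1/10}$. So $h^{-1}\mathbf E[\omega(g-t_0)^2]\ge ch^{1/5}$, and Lemma 1(b) gives
$$\mu_i\big((g-t_0)^2\big)\ge ch^{1/5}-Ch^{1/3}.$$
For a small constant $h$, the right side is a positive constant.

By homogeneity, $\mu_i((g-t)^2)\ge c\|u\|^2$ for all $t$ and all $u$ with $u_i=0$. Since $\mu_i$ is a positive functional, we also have
$$\mu_i\big((g-t)^2\big)\ge\tfrac12t^2\mu_i(1)-\mu_i(g^2)\ge ct^2-C\|u\|^2.$$
A convex combination of the two bounds proves the lemma. ∎

### B.5 Proof of Lemma 3

Let $\eta_1$ be a small constant multiple of $\eta$. If $\|u'\|\ge\eta_1$, then Lemmas 7 and 9 and (13) bound the expectation by
$$h^2+Ch^{1-1/20}\big(h^{19/20}\big)^{9/10}\le h^{11/10}.$$

Now suppose $\|u'\|<\eta_1$. Put $\lambda=h^{2/3}$, $v_j=(u_j-u_j')(1-\chi(y_j/\lambda))$ and $V_0=Rv$. Then $\|V_0\|\le C$ and $[V_0]\le C/\lambda$. Each $v_j$ vanishes near $y_j=0$, so (12) shows that $q=\partial_{V_0}f_u$ is $C/\lambda$-Lipschitz.

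Let $I_j=\mathbf 1\{|y_j|\le2\lambda\}$ and $B=\sum_ju_j^2I_j$. If $\zeta=1$ and $B\le1-\eta/2$, then (12) gives
$$q\ge a(\eta/2-\eta_1^2)-C\eta_1\ge a\eta/4.$$
If $B>1-\eta/2$, the assumption on $\|u\|_\infty$ gives
$$\sum_{j\ne k}u_j^2u_k^2I_jI_k\ge B\big(B-(1-\eta)\big)\ge\eta/4.$$
By Lemma 1(a) and Markov's inequality, this has probability at most $C_\eta\lambda^{9/5}=C_\eta h^{6/5}$.

Set $V=V_0\,q/\max(q^2,(a\eta/4)^2)$. Then
$$0\le\partial_Vf_u\le1,\qquad \Pr[\partial_Vf_u<1]\le C_\eta h^{6/5},\qquad [V]\le C_\eta h^{-2/3}.$$
Lemma 7 and (13) bound the expectation by $C_\eta(h^{6/5}+h^{1/3+171/200})$. Both exponents exceed $11/10$, so the claim follows for small $h$. ∎

## C Proof of Proposition 2

In this proof the constants depend on $L,a,\kappa,\rho$. Fix a pattern $D$, a set $S$ of at most $d/4$ neurons, and a layer $\ell\le L$. Write $J=J(D)$. Condition on $W_1,\dots,W_{\ell-1}$, and assume that they satisfy (R1).

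Let $\Pi_\ell$ be the projection of $\mathbb R^d$ orthogonal to the rows of $J$ that belong to $S$ and to layers before $\ell$. Its rank is at least $3d/4$. Put $M=D_{\ell-1}W_{\ell-1}\cdots D_1W_1$, with $M=I$ if $\ell=1$. Then $M^TM\succeq cI$.

Let $v$ be a unit vector supported on the part of $S$ in layer $\ell$. The vector $\Pi_\ell J^Tv=\Pi_\ell M^TW_\ell^Tv$ is Gaussian with covariance at least $(c/d)\Pi_\ell$. Multiplying its maximal density by the volume of a ball gives, for small $\beta$,
$$\Pr\big[\|\Pi_\ell J^Tv\|\le2\beta\big]\le(C\beta)^{3d/4}.$$

Under (R1) we have $\|J\|\le C$. So it is enough to check a $\beta/C$-net of such vectors $v$, which has at most $(C/\beta)^{d/4}$ points. Take a union bound over the net and over $D$, $S$ and $\ell$. For a small constant $\beta$, the total failure probability is at most
$$L\,4^N(C/\beta)^{d/4}(C\beta)^{3d/4}\le e^{-d}.$$

Suppose that (R1) holds and no failure occurs. Every $v=(v^{(1)},\dots,v^{(L)})$ supported on $S$ then satisfies, for all $\ell$,
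$$\|J^Tv\|\ge\|\Pi_\ell J^Tv\|\ge\beta\|v^{(\ell)}\|-C\sum_{k>\ell}\|v^{(k)}\|.$$
Downward induction on $\ell$ gives $\|v\|\le C'\|J^Tv\|$ for a constant $C'$. So (R2) holds with $\theta=\min(1/4,1/C')$. ∎
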